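# Learning Group Intersection Networks from Structural Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution on $p$ bits can be a sparse Markov random field in a basis of interactions while showing no sparsity in the recorded variables. We show that structural zeros govern whether such a basis can be found efficiently among the $2^p$ interactions. For locally nondegenerate fields of bounded degree, all structural zeros of bounded order can be listed in polynomial time, and they yield a sparse basis whenever they involve every bit. In contrast, every such field without zeros is indistinguishable from uniform noise in a random basis, unless learning parity with noise is easy. For multinomial variables recorded by their binary expansions, the boundary is arithmetic. Variables with an odd number of categories are recovered exactly, with no independence or sparsity assumption, while each factor of two contributes one undetectable bit. We also learn fields without zeros in time $2^{O(p/\log p)}$, matching the best known exponent for noisy parity. The main tool is a *random quotient sieve*, which isolates one structural zero at a time.

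## 1 Introduction

Conditional independence is a property of $\sigma$-fields and does not depend on which variables generate them. For binary data, a collection of bits carries the same information as any basis of the group of their products. A sparse graphical model may therefore hold for products of the recorded bits even when none holds for the bits themselves.

This freedom makes structure learning difficult. There are $2^p$ interactions and about $2^{p^2}$ bases, and a relevant interaction may involve half of the recorded variables. Methods that examine only low-order interactions can then see nothing.

Our starting point is the binary expansion group intersection network (BEGIN) of Zhou and Zhang (2026), which characterizes conditional independence through the covariances of groups of interactions. Two features of that work matter here. Its examples include a network that becomes an ordinary graph only after interactions are relabeled as variables. It also admits structural zeros, including those created by encoding a multinomial variable in bits. Zhou and Zhang leave open how to learn a sparse network efficiently when there are many interactions. We study the version in which the relabeling is unknown. We observe independent copies of
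$$X=MY,$$
where $Y\in\mathbb F_2^p$ is a Markov random field and $M$ is an unknown invertible matrix over $\mathbb F_2$.

When $M$ is known, strictly positive fields of bounded degree can be learned in polynomial time under standard nondegeneracy conditions (Bresler et al., 2013; Hamilton et al., 2017; Klivans and Meka, 2017). In that setting zeros are an obstacle. They can destroy the clique factorization (Geiger et al., 2006) and can force exponentially many observations (Blanca et al., 2018).

For unknown $M$ and independent coordinates, the problem is independent component analysis over a finite field (Yeredor, 2011; Painsky et al., 2018). In statistical physics, $M$ is called a gauge transformation (Beretta et al., 2018). Model selection across gauges is studied by de Mulatier and Marsili (2020) and, for $q$-state variables, by De Clercq et al. (2026). To our knowledge, the methods in these literatures that guarantee recovery for arbitrary $M$ examine exponentially many interactions.

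Our contributions, centered on Theorem 2, are the following.

1. We list all structural zeros of bounded order in polynomial time, for every $M$ and without assuming a clique factorization.
2. We recover the bits involved in these zeros, up to a sparse change of basis. Bits that can always be flipped are undetectable if learning parity with noise is hard. This lower bound holds for each individual field.
3. For multinomial variables, we identify exactly which part of each variable is recoverable. It is determined by the largest odd divisor of the number of categories.
4. We reduce the learning of strictly positive fields to noisy parity, which gives an unconditional algorithm with running time $2^{O(p/\log p)}$.

The closest algorithmic precedent is Arora and Ge (2011), who use linearization to learn a parity from uniform examples when the noise satisfies a known polynomial constraint. Here there are many unknown, overlapping constraints, and no coordinates need be uniform. Chen et al. (2021) find a related division between polynomial-time and noisy-parity cases for mixtures of two subspaces.

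Section 2 presents the results on structural zeros, Section 3 treats fields without zeros, and Section 4 discusses limitations. All proofs are in the supplementary material that follows.

## Notation

Bits are elements of $\mathbb F_2$. The interaction indexed by $a\in\mathbb F_2^p$ is $\chi_a(x)=(-1)^{a\cdot x}$. Multiplying interactions adds their indices, so we identify a *group* of interactions with a subspace $H\subseteq\mathbb F_2^p$. Its *rank* is its dimension, and its *cells* are the cosets of $H^\perp$. A *flat of order $j$* is a cell of a group of rank $j$. A flat is *null* if it has probability zero.

The weight of $a$ is $|a|$, and $e_v$ is the $v$th unit vector. The support of a group is the union of the supports of its elements. In a graph, $B(J,r)$ is the set of vertices within distance $r$ of $J$. Polynomials are multilinear over $\mathbb F_2$. We write $P$ for the law of $Y$ and $S$ for its support.

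The parameters $\Delta,r,k,\alpha$ and $\gamma\in(0,1/2)$ are fixed and known. Implied constants and the exponents of polynomial bounds may depend on them.

## 2 Main Results

### 2.1 Recoverable and Undetectable Bits

**Definition 1.** The vector $Y$ is a *regular field* if it is globally Markov with respect to a graph of maximum degree at most $\Delta$ and the following hold almost surely.

- **(R1)** Whenever $a_v=1$,
$$\big|\mathbb E[\chi_a(Y)\mid Y_u:u\notin B(v,r)]\big|\le 1-2\gamma .$$
- **(R2)** Whenever $\mathbb P(Y_J=y_J)>0$,
$$\mathbb P(Y_J=y_J\mid Y_u:u\notin B(J,r))\ge\gamma^{|J|}.$$

Thus distant bits can neither freeze an interaction nor forbid a feasible pattern. For $r=0$, these conditions reduce to the usual lower bound on single-site conditional probabilities. For $r\ge1$, they allow structural zeros. No decay of correlations is required.

**Definition 2.** A group is a *zero molecule* if exactly one of its cells is null. We call that cell its *empty cell*.

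The union of two cells of a group is again a flat. Hence the empty cells of zero molecules are exactly the maximal null flats. By the rank formula of Zhou and Zhang (2026), zero molecules are also the minimal groups whose interaction covariance matrix is singular.

**Theorem 1.** *Let $Y$ be a regular field and let $M$ be any invertible matrix. Using polynomially many copies of $X=MY$ and polynomial time, a randomized algorithm lists exactly the zero molecules of $X$ of rank at most $k$, with their empty cells. It succeeds with probability at least $1-2^{-p}$.*

Only the rank is bounded in Theorem 1. The interactions in a listed group may involve any number of recorded bits.

We now distinguish two kinds of hidden bits. Bit $v$ is *pinned* if $e_v$ lies in the sum of at most $k$ zero molecules of $Y$, each of rank at most $k$. It is *free* if, almost surely,
$$\gamma\le \mathbb P(Y_v=1\mid Y_u:u\ne v)\le1-\gamma .$$

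In *learning parity with noise* (LPN) in dimension $d$, one observes independent pairs $(U,\sigma\cdot U+E)$. Here $U\in\mathbb F_2^d$ is uniform, $E$ is an independent Bernoulli error, and $\sigma$ is a secret common to all pairs. The decision problem is to distinguish these pairs, for uniform $\sigma$, from pairs whose last entry is an independent fair coin. The *advantage* of a test is the difference between its two acceptance probabilities. The standard LPN assumption says that, for each fixed error rate in $(0,1/2)$, polynomial-size circuits have negligible advantage.

**Theorem 2 (Dichotomy).** *Let $Y$ be a regular field.*

*(a) Suppose that every bit is pinned or free, and let $Y_{\rm pin}$ be the vector of pinned bits. For every invertible $M$, a polynomial-time algorithm finds, with probability at least $1-2^{-p}$, a linear function $Z$ of $X$ such that*
$$Y_{\rm pin}=RZ,$$
*where $R$ is invertible and has $O(1)$ nonzero entries in each row and column. If all bits are pinned, then $Z$ is an invertible relabeling of $X$ that is globally Markov with respect to a graph of degree $O(1)$.*

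*(b) Let $Y^\circ$ be obtained by replacing the free bits of $Y$ with independent fair coins, and let $M$ be a uniformly random invertible matrix. There is a constant $c>0$ such that the following holds for large $p$. Suppose that a circuit of size $s$ distinguishes $n$ copies of $MY$ from $n$ copies of $MY^\circ$ with advantage $\varepsilon$, where $n/\varepsilon\le2^{cp}$ and all copies share the same $M$. Then a circuit of size $s+\operatorname{poly}(p,n,1/\varepsilon)$ decides LPN in dimension $\lfloor cp\rfloor$, with error rate $\gamma$ and advantage $\varepsilon/(2p)$.*

Part (a) is unconditional. Part (b) applies even when the circuit is designed with full knowledge of the law of $Y$. If all bits are free, then $MY^\circ$ is uniform. Under the LPN assumption, no efficient test can then detect any dependence in $X$.

The proof of part (b) replaces one bit at a time, in the style of Alekhnovich (2003). The additional step is to extract the uniform LPN examples from the field itself. See Golowich et al. (2024) for other reductions involving dependent noise.

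For multinomial variables the recovery is exact. Let $W_i$ take values in $\{0,\dots,q_i-1\}$, where $2\le q_i\le2^k$, and write
$$q_i=2^{t_i}o_i,\qquad o_i\text{ odd}.$$
Let $Y$ concatenate the binary expansions of $W_1,\dots,W_m$, using $\lceil\log_2q_i\rceil$ bits for $W_i$. Call the last $t_i$ bits of $W_i$ *trailing* and the others *leading*. The leading bits encode $\lfloor W_i/2^{t_i}\rfloor$ and generate a group $L_i$.

**Theorem 3.** *Suppose that $\mathbb P(W_i=w\mid W_j:j\ne i)\ge\gamma$ for every $i$ and every category $w$.*

*(a) For every invertible $M$, a polynomial-time algorithm finds the nontrivial groups $L_i$, expressed as interactions of $X$, with probability at least $1-2^{-p}$. It therefore recovers the variables $\lfloor W_i/2^{t_i}\rfloor$, up to their order and the names of their categories. No other assumption on the dependence is needed.*

*(b) If $W$ is Markov with respect to a graph of bounded degree, then $Y$ is regular and its trailing bits are free. Hence they are undetectable in the sense of Theorem 2(b).*

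When every $q_i$ is odd, part (a) recovers all of $W$. Its graph can then be learned by any method for observed variables, under that method's usual conditions.

### 2.2 Examples

1. **Three, four and six categories.** Consider a Potts model with bounded degree and bounded parameters, observed in a random basis. With three categories, every variable is recovered. With four, the data are indistinguishable from fair coins under LPN. With six, each $\lfloor W_i/2\rfloor$ is recovered, while the parities of the $W_i$ are undetectable.

2. **A binary Markov chain.** Suppose that the initial and transition probabilities lie in $[\delta,1-\delta]$. Every bit is free with $\gamma=\delta^2$. Thus, under LPN, the chain looks uniform in a random basis, although its entropy per bit can be an arbitrarily small constant.

3. **Hard and soft exclusion.** On a bounded-degree graph without isolated vertices, let
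$$P(y)\propto\prod_v\lambda_v^{y_v}\prod_{u\sim v}\rho^{\,y_uy_v},$$
with activities $\lambda_v$ bounded away from zero and infinity. At $\rho=0$ this is the hard-core model. It is regular with $r=1$, because any feasible pattern can be inserted after emptying its neighbors. Each edge gives a zero molecule $\operatorname{span}(e_u,e_v)$, so every bit is pinned and Theorem 2(a) applies. At any fixed $\rho>0$, every bit is free and Theorem 2(b) applies.

### 2.3 The Random Quotient Sieve

The indicator of a null flat of order $j$ is a polynomial of degree $j$ that vanishes on the data. Gaussian elimination finds all such vanishing polynomials, as in Arora and Ge (2011). However, it returns mixtures of many constraints and their multiples. We separate them by requiring invariance under a few random translations.

**Definition 3.** For a subspace $\mathcal U$ and observations $X^{(1)},\dots,X^{(n)}$, the *sieve* $\mathcal S_j(\mathcal U)$ is the space of polynomials $f$ of degree at most $j$ such that
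$$f(X^{(i)})=0\ \ (i\le n),\qquad f(x+u)=f(x)\ \ (x\in\mathbb F_2^p,\ u\in\mathcal U).$$

A given empty cell is invariant under $O(\log p)$ random translations with inverse-polynomial probability. Random annihilating vectors are used similarly in the kernel attack of Goubin and Courtois (2000) and the Fourier isolation of Feldman et al. (2009). The main point here is that no other polynomial survives.

**Proposition 1.** *In the setting of Theorem 1 or Theorem 3, there are $\omega=O(1)$ and $\eta=p^{-O(1)}$ with the following property. Let $H$ be a zero molecule of $Y$ of rank $j\le k$, with empty cell $A$. Let $\mathcal U\subseteq H^\perp$ be a subspace such that every element of $\mathcal U^\perp$ of weight at most $\omega$ belongs to $H$. Then every $\mathcal U$-invariant polynomial $f\notin\{0,1_A\}$ of degree at most $j$ satisfies*
$$\mathbb P(f(Y)=1)\ge\eta .$$

## 3 Learning Fields without Structural Zeros

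Suppose now that $Y$ is a Markov field of degree at most $\Delta$ in which every bit is free. The law of $X$ is strictly positive, so we can write
$$\log\mathbb P(X=x)=\sum_a\theta_a\chi_a(x),\qquad \mathcal I=\{a\ne0:\theta_a\ne0\}.$$
The set $\mathcal I$ determines every BEGIN statement that involves all the bits. Indeed, if $H_1+H_2=\mathbb F_2^p$, then the two groups are conditionally independent given $H_1\cap H_2$ exactly when $\mathcal I\subseteq H_1\cup H_2$. This is the usual factorization criterion in a basis adapted to the two groups.

Let $T(p,\delta)$ be the running time of an algorithm that finds any LPN secret in dimension $p-1$, with probability at least $2/3$, whenever the error rate is at most $(1-\delta)/2$.

**Theorem 4.** *Suppose that $|\theta_a|\ge\alpha$ for all $a\in\mathcal I$. With probability at least $1-2^{-p}$, one can recover $\mathcal I$ and construct an invertible relabeling of $X$, together with a graph of degree $O(1)$ for which it is Markov. This can be done in either of the following ways.*

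*(a) With $O(p)$ observations, in time $2^{O(p)}$.*

*(b) In time polynomial in $p$ and $T(p,p^{-C})$, for a constant $C$. In particular, time and sample size $2^{O(p/\log p)}$ suffice unconditionally.*

Part (a) shows that the obstruction in Theorem 2(b) is computational. Suppose that the algorithm of Blum et al. (2003) has the optimal exponent, in the sense that deciding LPN with inverse-polynomial advantage requires circuits of size $2^{\Omega(d/\log d)}$. Then the exponent in part (b) is optimal up to a constant factor, even for detection of a single known field in a random basis.

## 4 Discussion

Structural zeros and positivity exchange roles when the basis is unknown. The singular covariance blocks allowed by BEGIN reveal the hidden variables, while uniform positivity hides them.

The results have three limitations. First, the lower bound is conditional on LPN, and it uses a constant error rate, whereas Theorem 4 calls a solver at an error rate approaching $1/2$. Second, the classification is complete for the multinomial fields of Theorem 3 but not for all regular fields. In a uniform proper four-coloring of a path, for example, the bits are neither pinned nor free. Third, the polynomial exponents are large and the sieve uses exact zeros. Practical algorithms, and the transition that occurs as a cell probability tends to zero with $p$, remain open.

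## Supplementary Material

An interaction with index $a$ in $X$ has index $M^\top a$ in $Y$. Groups, flats and polynomial degrees are preserved by this change of coordinates. We therefore analyze the algorithms in the hidden coordinates, and weights and supports always refer to those coordinates.

### S1 Local moves

We treat the *field case* (Definition 1) and the *multinomial case* (Theorem 3, without a Markov assumption) together.

Give each bit $v$ a window $N(v)$. In the field case, $N(v)=B(v,2r+1)$. In the multinomial case, $N(v)$ is the block of bits encoding the same variable as $v$. Let $D=O(1)$ bound the window sizes, and put $\beta=\gamma2^{-D}$. Vertices are *separated* if none lies in the window of another.

Fix $y\in S$. In the field case, a *move at $v$* is a vector $d$ supported in $B(v,r)$ with $P(y+d)\ge\beta P(y)$. In the multinomial case, it is a vector $d$ supported in $N(v)$ with $y+d\in S$. Both cases have three properties.

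- **(M1)** If $a_v=1$, some move $d$ at $v$ has $a\cdot d=1$.
- **(M2)** Moves $d_1,\dots,d_s$ from $y$ at separated vertices satisfy $P(y+\sum_i d_i)\ge\beta^sP(y)$.
- **(M3)** Every feasible pattern on $J$ has probability at least $\gamma^{|J|}$.

In the field case, condition on the bits outside $B(v,r)$ agreeing with $y$. By (R1), the event $\chi_a(Y)\ne\chi_a(y)$ has conditional probability at least $\gamma$. It contains at most $2^D$ configurations, which gives (M1). The global Markov property is equivalent to
$$P(y+d+d')P(y)=P(y+d)P(y+d')\tag{1}$$
for all $y$ and all $d,d'$ with disjoint, nonadjacent supports. Iterating (1) gives (M2), and (R2) gives (M3).

In the multinomial case, $S$ is a product of block supports, each containing zero and all unit vectors. This gives (M1). The bound on conditional probabilities, applied one variable at a time, gives (M2) and (M3).

Set
$$\omega=(k+1)^2D,\quad b=k\omega,\quad \kappa=\beta^{(k+1)^2}(p+1)^{-\omega},\quad \pi=\kappa\gamma^b,\quad\eta=\kappa\pi .$$
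Call a vector *short* if its weight is at most $\omega$. There are at most $(p+1)^\omega$ short vectors.

Suppose that every $y\in A\cap S$ can be carried into a set $A'$ by at most $(k+1)^2$ separated moves. Each total displacement is short, so each endpoint has at most $(p+1)^\omega$ starting points. By (M2),
$$P(A')\ge\kappa P(A).\tag{2}$$

**Lemma 1.** *Let $y\in S$, let $K$ have rank at most $k+1$, and let $z$ be orthogonal to every short element of $K$. Let $F$ be a set of at most $k(k+1)$ vertices. There are at most $k+1$ moves from $y$, at vertices separated from each other and from $F$, whose sum lies in $z+K^\perp$.*

*Proof.* Choose moves $d_1,d_2,\dots$ successively, keeping them linearly independent modulo $K^\perp$. Suppose that
$$z\notin K^\perp+\operatorname{span}(d_1,\dots,d_i).$$
Then $i\le k$, and some $h\in K$ is orthogonal to $d_1,\dots,d_i$ but has $h\cdot z=1$. This $h$ is not short.

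The windows of $F$ and of the chosen vertices cover at most $(k(k+1)+k)D<\omega$ bits. Hence $h_v=1$ for some $v$ outside them. By (M1), choose a move $d_{i+1}$ at $v$ with $h\cdot d_{i+1}=1$. It is independent of the earlier moves modulo $K^\perp$.

The process stops after at most $k+1$ steps. A subset of the chosen moves then has the required sum. ∎

**Lemma 2.** *Every flat of order at most $k$ is null or has probability at least $\pi$. Every zero molecule of rank at most $k$ has support of size at most $b$.*

*Proof.* Let $A'$ be a cell of a group $H$ of rank at most $k$. Let $H_0$ be the span of the short elements of $H$, and let $A\supseteq A'$ be the corresponding cell of $H_0$. The support of $H_0$ has size at most $b$. By (M3), $P(A)$ is zero or at least $\gamma^b$.

For $y\in A\cap S$ and $y'\in A'$, the vector $z=y+y'$ is orthogonal to $H_0$. Lemma 1 with $K=H$ carries $y$ into $A'$, so (2) holds. This proves the first statement.

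If $A'$ is a maximal null flat, then (2) shows that $A$ is null. Hence $A=A'$ and $H=H_0$. ∎

### S2 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* A nonzero polynomial of degree at most $j$ equals one at no fewer than $2^{p-j}=|A|$ points; this is the minimum distance of the Reed–Muller code. Since $f\notin\{0,1_A\}$, it follows that $f$ is not identically zero on some cell $A'\ne A$ of $H$. Lemma 2 gives $P(A')\ge\pi$.

Let $\ell\le k$ be the degree of the restriction of $f$ to $A'$. If $\ell=0$, we are done. Otherwise, for $y\in A'$ and $u_1,\dots,u_\ell\in H^\perp$, define
$$\Phi(u_1,\dots,u_\ell)=\sum_{I\subseteq\{1,\dots,\ell\}}f\Big(y+\sum_{i\in I}u_i\Big).$$
This is the $\ell$th difference of a polynomial of degree $\ell$. It is therefore independent of $y$, multilinear and not identically zero. It vanishes whenever an argument belongs to $\mathcal U$.

Fix $y\in A'\cap S$ and choose arguments with $\Phi(u_1,\dots,u_\ell)=1$. The linear form $\Phi(\cdot,u_2,\dots,u_\ell)$ on $H^\perp$ vanishes on $\mathcal U$, so it is represented by some $a\in\mathcal U^\perp$.

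Put $K=H+\operatorname{span}(a)\subseteq\mathcal U^\perp$. Every short element of $K$ lies in $H$ and is thus orthogonal to $u_1$. Lemma 1 gives a sum of moves $d_1\in u_1+K^\perp$. In particular,
$$d_1\in H^\perp,\qquad \Phi(d_1,u_2,\dots,u_\ell)=1.$$

Replace $u_2,\dots,u_\ell$ in the same way. At each step use moves from the same point $y$, and let $F$ contain all vertices used earlier. We obtain $\Phi(d_1,\dots,d_\ell)=1$ using at most $k(k+1)$ separated moves.

By the definition of $\Phi$, we have $f(y+\sum_{i\in I}d_i)=1$ for some $I$. Thus every $y\in A'\cap S$ can be carried into $\{f=1\}$. Inequality (2) gives $\mathbb P(f(Y)=1)\ge\kappa\pi=\eta$. ∎

*Proof of Theorem 1.* The argument covers both cases of Section S1. Take
$$n=\big\lceil\big((p+1)^k+p+1\big)/\eta\big\rceil$$
observations. There are at most $2^{(p+1)^k}$ polynomials of degree at most $k$. With probability at least $1-2^{-p-1}$, each one with $\mathbb P(f=1)\ge\eta$ equals one at some observation. Work on this event. By Lemma 2, a flat of order at most $k$ contains no observation exactly when it is null.

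Let $t=\lceil\omega\log_2(p+1)\rceil+1$. One round of the algorithm has three steps.

1. Let $\mathcal U$ be the span of $t$ independent uniform vectors. Compute $\mathcal S_j(\mathcal U)$ for each $j\le k$ by Gaussian elimination.
2. If $\mathcal S_j(\mathcal U)=\{0,f\}$ with $f\ne0$, find all affine functions $g$ with $gf=0$. This is another linear system. Their common zero set $A$ is the affine hull of $\{f=1\}$.
3. Record $A$ and its group if $A$ has order $j$ and is the only cell of that group containing no observation.

Every recorded group is a zero molecule. Conversely, fix a zero molecule $H$ of rank $j\le k$, with empty cell $A$. We have $\mathcal U\subseteq H^\perp$ with probability $2^{-jt}$. Given this event, each $a\notin H$ belongs to $\mathcal U^\perp$ with probability $2^{-t}$.

A union bound over short vectors shows that the hypothesis of Proposition 1 holds with probability at least $2^{-kt-1}$. In that case $\mathcal S_j(\mathcal U)=\{0,1_A\}$, and $H$ is recorded.

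There are at most $2^{kp}$ groups of rank at most $k$. After $2^{kt+1}((k+1)p+1)$ rounds, the probability of missing any zero molecule is at most $2^{-p-1}$. The number of rounds is polynomial in $p$. ∎

### S3 Proofs of Theorem 2(a) and Theorem 3

The list can contain molecules that combine constraints from distant parts of the field. Call a listed molecule *primitive* if its empty cell cannot be covered by at most $2^{k+1}$ empty cells of molecules of smaller rank. This can be tested in polynomial time, since the list has polynomial length and each proposed covering involves $O(1)$ linear forms.

**Lemma 3.**

*(i) The primitive empty cells cover every null flat of order at most $k$. Each listed molecule lies in the sum of $O(1)$ primitive molecules.*

*(ii) In the field case, the support of a primitive molecule has diameter at most $rb$. In the multinomial case, it lies in one block.*

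*(iii) No zero molecule has a free bit in its support.*

*Proof.* (i) Suppose that the empty cell $A$ of $H$ is covered by the empty cells of $H_1,\dots,H_s$. Their union is invariant under $V=(H_1+\dots+H_s)^\perp$, so $A+V$ is a null flat. Maximality of $A$ gives $V\subseteq H^\perp$, that is, $H\subseteq H_1+\dots+H_s$. Both statements now follow by induction on the rank.

(ii) Suppose that the conclusion fails for $H$, of rank $j$. Its support then splits into nonempty sets $J_1,J_2$ whose feasible patterns can be combined freely. In the field case, Lemma 2 gives a split at distance greater than $r$, and (R2) applies. In the multinomial case, separate one block from the others.

Let $\phi:\mathbb F_2^p\to\mathbb F_2^j$ evaluate a basis of $H$. Write $\phi=\phi_1+\phi_2$, where $\phi_i$ uses only the bits in $J_i$, and put $Q_i=\phi_i(S)$. For some $z$,
$$Q_1+Q_2=\mathbb F_2^j\setminus\{z\},\qquad A=\phi^{-1}(z).$$
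By (M1), each $Q_i$ has at least two points. Since $z+Q_2$ is disjoint from $Q_1$, and conversely, each $Q_i$ also omits at least two points.

For $y\in A$, there is an $i$ with $\phi_i(y)\notin Q_i$. Choose a second point $z'\notin Q_i$. Then
$$\phi_i^{-1}\big(\{\phi_i(y),z'\}\big)$$
is a null flat of order less than $j$ containing $y$. One such flat for each pair $(i,\phi_i(y))$ suffices to cover $A$, and there are at most $2^{j+1}$ pairs. Enlarging these flats to maximal null flats shows that $H$ is not primitive.

(iii) If $v$ is free and $A$ is a null flat, then $A\cup(A+e_v)$ is a null flat. A maximal null flat is therefore invariant under $e_v$. ∎

We use the following theorem of Király et al. (2012). Suppose that we are given a matroid and subsets of its ground set, with each element lying in at most $w$ of the subsets. If some basis meets each subset in at most $b$ elements, then a basis meeting each in at most $b+2w-1$ elements can be found in polynomial time.

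Say that a vector $d$ *shifts* a group $H$ if $d\notin H^\perp$.

**Lemma 4.** *Let $H_1,\dots,H_N$ be polynomially many groups, given in the observed coordinates. Suppose that each hidden support has size at most $b$ and each bit lies in at most $w$ supports, for known constants $b,w$. Put $V=\bigcap_lH_l^\perp$. In polynomial time one can find a basis of $\mathbb F_2^p/V$ in which each vector shifts at most $w$ groups and each group is shifted by at most $b+2w$ vectors.*

*Proof.* A class modulo $V$ is determined by the linear forms it induces on the $H_l$. Hence at most $(N2^b+1)^w$ classes shift at most $w$ groups, and they can be enumerated by solving linear systems.

Take their linear matroid, with one subset for each $H_l$, consisting of the classes that shift it. The class of $e_v$ shifts $H_l$ exactly when $v$ is in the support of $H_l$. These classes lie in the ground set and span the quotient, so they contain a basis meeting each subset in at most $b$ elements. Apply the quoted theorem. ∎

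*Proof of Theorem 2(a).* Find the primitive molecules. By Lemmas 2 and 3(ii), their supports have bounded size and diameter. Each bit therefore lies in $O(1)$ of them. By Lemma 3(i) and (iii), they span exactly the group generated by the pinned bits.

Apply Lemma 4, and let $Z$ be the coordinates of $X$ modulo $V$ in the resulting basis. Then $Y_{\rm pin}=RZ$, where the columns of $R$ are the basis vectors in hidden coordinates. In particular, $R$ is invertible.

For a pinned bit $v$, write $e_v$ as a sum of $O(1)$ elements of primitive molecules. Join two summands when their supports intersect. Sums over different connected components have disjoint supports, so the component containing $v$ already sums to $e_v$. Thus $e_v$ lies in the sum of $O(1)$ primitive molecules, all within bounded distance of $v$.

If $R_{vi}=1$, the $i$th basis vector shifts one of these molecules. Each molecule is shifted by $O(1)$ basis vectors, so row $v$ has $O(1)$ nonzero entries. Each basis vector shifts $O(1)$ molecules, and each molecule is near $O(1)$ bits, so the columns are sparse as well.

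Finally, suppose that all bits are pinned. Join $i$ and $j$ when the supports of columns $i$ and $j$ intersect or are adjacent. This graph has bounded degree, and identity (1) for $Y$ implies identity (1) for $Z$ on it. ∎

*Proof of Theorem 3.* (a) Find the primitive molecules, form the linear matroid of their nonzero elements, and output the spans of its connected components. These are computable by Gaussian elimination.

Trailing bits are free. By Lemma 3, each primitive molecule therefore lies in a single $L_i$. The $L_i$ are linearly independent, so each matroid component lies in a single $L_i$. A zero molecule has rank at least two by (M1), so any two of its nonzero elements belong to a circuit of size three. Hence each primitive molecule lies in the span of one component. The spans of the components form a direct sum.

Fix $i$ with $o_i\ge3$, and let $Q=\{0,\dots,o_i-1\}$ be the support of its leading bits. Fix the other blocks at feasible values and apply Lemma 3(i). This shows that the primitive empty cells belonging to $L_i$ cover exactly the complement of $Q$. In suitable linear coordinates, therefore,
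$$Q=Q_1\times\dots\times Q_s\times\mathbb F_2^e,$$
with one proper subset $Q_l$ for each component inside $L_i$.

Since $|Q|$ is odd, $e=0$. Moreover, $Q$ contains the hyperplane on which its most significant bit vanishes. The equation of this hyperplane involves some factor, so the hyperplane projects onto the whole space of every other factor. Each $Q_l$ is proper, and hence $s=1$. The algorithm thus outputs $L_i$.

(b) Join two bits when they belong to the same variable or to adjacent variables. By the Hammersley–Clifford theorem, the positive law of $W$ factorizes over cliques. Including the indicators of the block supports gives a clique factorization for $Y$, so $Y$ is globally Markov on this bounded-degree graph.

Given the other blocks, an interaction involving block $i$ takes each sign with probability at least $\gamma$. Similarly, a feasible pattern on $J$ has probability at least $\gamma^{|J|}$ given the blocks disjoint from $J$. Averaging these bounds gives (R1) and (R2) with $r=1$. The trailing bits are free, as noted above. ∎

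### S4 Proof of Theorem 2(b)

Replace the free bits by coins one at a time. For some free bit $v$, the circuit has advantage at least $\varepsilon/p$ between samples of $MY'$ and samples of $MY''$. Here $Y'=Y+\zeta$, where $\zeta$ is independent and uniform on the earlier free bits, and $Y''$ is $Y'$ with bit $v$ replaced by a coin.

*Step 1: extracting uniform examples.* Greedily choose $z_1,\dots,z_\mu$, with $\mu\ge p/D-1$, so that $v,z_1,\dots,z_\mu$ are separated. Let $\Omega$ consist of $\zeta$ and the bits of $Y$ outside $\{v\}\cup\bigcup_jB(z_j,r)$.

Given $\Omega$, the bit $Y'_v$ and the configurations on these balls are independent. By (R1), the bits $\xi_j=Y'_{z_j}$ satisfy $|\mathbb E[(-1)^{\xi_j}\mid\Omega]|\le1-2\gamma$.

Put
$$g=\big\lceil(2/\gamma)\log_2(8np^2/\varepsilon)\big\rceil,\qquad \ell=\lfloor\gamma g/2\rfloor .$$
For small $c$ and large $p$, we have $g\le\mu$. Form $\lfloor\mu/g\rfloor$ batches of $g$ bits $\xi_j$, and multiply each batch by an independent uniform $\ell\times g$ matrix. This produces at least $\gamma\mu/8\ge cp$ bits. Let $\Lambda(Y')$ be the first $\lfloor cp\rfloor$ of them.

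For a batch with matrix $L$, Fourier inversion bounds the conditional total variation distance of its output from uniform by $\sum_{h\ne0}(1-2\gamma)^{|L^\top h|}$. Each $L^\top h$ is uniform, so the expectation of this bound is at most
$$2^\ell(1-\gamma)^g\le2^{-\gamma g/2}\le\frac{\varepsilon}{8np^2}.$$
Over all batches and all $n$ observations, the expected total error is at most $\varepsilon/(8p)$.

*Step 2: inserting the challenge.* Draw $M$ and $\Lambda$ once. For each challenge pair $(U,V)$, perform the following steps.

1. Draw $\Omega$. Draw the configurations on the balls conditionally on $\Omega$ and $\Lambda(Y')=U$, choosing arbitrarily if this event is null.
2. Let $\rho=\mathbb P(Y'_v=1\mid\Omega)\in[\gamma,1-\gamma]$. Set bit $v$ equal to $V+E'$, where $E'$ is Bernoulli with parameter $(\rho-\gamma)/(1-2\gamma)$.
3. Multiply the resulting vector by $M$.

By Step 1, at a total cost of $\varepsilon/(8p)$ we may analyze the procedure as though each $U$ had the conditional law of $\Lambda(Y')$.

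If $V$ is a fair coin, the output is $MY''$. If $V=\sigma\cdot U+E$, then $E+E'$ is Bernoulli with parameter $\rho$, and the output is $MT_\sigma Y'$, where
$$T_\sigma y=y+(\sigma\cdot\Lambda(y))\,e_v .$$
Since $\Lambda$ ignores bit $v$, the linear map $T_\sigma$ is its own inverse. Thus $MT_\sigma$ is uniform among invertible matrices. Applying the given circuit decides LPN with advantage at least $3\varepsilon/(4p)$.

*Step 3: circuit size.* By averaging, fix $M$, $\Lambda$ and the $n$ values of $\Omega$ without reducing the advantage. The remaining sampling splits over batches, unused balls and the bits $E'$. A batch involves at most $gD$ output bits and $\ell$ input bits, so its conditional law is a table of size $2^{O(g)}=\operatorname{poly}(p,n,1/\varepsilon)$.

Build these tables into the circuit, with enough precision to lose at most $\varepsilon/(4p)$ in advantage. A final averaging fixes the remaining random bits. ∎

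### S5 Proof of Theorem 4

Write $\widehat P(a)=\mathbb E\chi_a(Y)$. Every flat of order $j$ has probability at least $\gamma^j$, as one sees by conditioning on all but $j$ pivot coordinates.

By Hoeffding's inequality and a union bound, $O(p)$ observations estimate the probabilities of all flats of order at most $2\Delta+3$ to any prescribed constant accuracy, with failure probability at most $2^{-p-1}$. We work on this event.

*Step 1: a formula that needs no basis.* For a group $K$, put $P_K(y)=P(y+K^\perp)$, and let $\theta_a^K$ be the coefficient of $\chi_a$ in $\log P_K$. Let $K_v$ be the span of $\{h\in\mathcal I:h_v=1\}$. By the Hammersley–Clifford theorem, the elements of $\mathcal I$ are supported on cliques. Hence $K_v$ has rank at most $\Delta+1$.

The ratio
$$\frac{P(y+e_v)}{P(y)}=\exp\Big(-2\sum_{h:\,h_v=1}\theta_h\chi_h(y)\Big)$$
is constant on the cells of any $K\supseteq K_v$. It therefore also equals $P_K(y+e_v)/P_K(y)$. Comparing coefficients of the logarithms gives
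$$\theta_a^K=\theta_a\qquad\text{whenever }a_v=1\text{ and }K\supseteq K_v .\tag{3}$$

Let $\mathcal D\supseteq\mathcal I$ be any list of indices. For $a\ne0$,
$$\theta_a=\min_K\max_{K'}\theta_a^{K+K'},\tag{4}$$
where $K,K'$ range over groups spanned by at most $\Delta+1$ elements of $\mathcal D$. Indeed, choose $v$ with $a_v=1$. By (3), taking $K=K_v$ gives one inequality, and taking $K'=K_v$ gives the other. Formula (4) is a group analogue of the neighborhood tests of Bresler et al. (2013).

The empirical version of (4) has error at most $\alpha/4$ when the prescribed accuracy is small enough. Thresholding absolute values at $\alpha/2$ recovers $\mathcal I$ in time polynomial in $p$ and $|\mathcal D|$.

*Step 2: a sparse basis.* Apply Lemma 4 to the groups $\operatorname{span}(a)$, $a\in\mathcal I$, with $b=\Delta+1$ and $w=2^\Delta$. Lift the resulting basis and complete it with a basis of $V$. In these coordinates, each term of $\log P$ involves $O(1)$ bits, and each bit occurs in $O(1)$ terms. Joining bits that share a term gives the required graph. Taking $\mathcal D=\mathbb F_2^p$ proves part (a).

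*Step 3: a polynomial list.* We may assume $\alpha\le1$. Put $\tau=\alpha\gamma^{\Delta+1}$, and call $h\ne0$ *heavy* if $|\widehat P(h)|\ge\tau$. We claim that every $a\in\mathcal I$ is a sum of at most $\Delta+1$ heavy indices.

Choose $v$ with $a_v=1$, and put $K=K_v$. If the heavy elements of $K$ do not span $a$, some $z$ is orthogonal to all of them but has $a\cdot z=1$. Since
$$P_K(y)=|K|^{-1}\sum_{h\in K}\widehat P(h)\chi_h(y),$$
we have $|P_K(y+z)-P_K(y)|\le\tau$. Hence $|\log P_K(y+z)-\log P_K(y)|\le\alpha$ for all $y$. By (3), the coefficient of $\chi_a$ in this difference is $-2\theta_a$, which is a contradiction.

Next, the support of any $a$ contains an independent set of size at least $|a|/(\Delta+1)$. Conditioning on all other bits gives
$$|\widehat P(a)|\le\rho^{|a|},\qquad\rho=(1-2\gamma)^{1/(\Delta+1)}.\tag{5}$$
Only polynomially many indices therefore have $|\widehat P(a)|\ge\tau/2$. Given any list containing the heavy indices, we can reduce it to polynomial size using empirical means. Sums of at most $\Delta+1$ retained indices then form a suitable $\mathcal D$.

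*Step 4: finding the heavy indices.* We sum observations and then apply the isolation method of Feldman et al. (2009). Choose an even $\nu=O(\log p)$ with $\rho^\nu\le1/p$. By (5),
$$\sum_a\widehat P(a)^\nu\le(1+1/p)^p\le e .$$
Choose $C$ with $\tau^\nu\ge p^{-C}$. Put $T=T(p,p^{-C})$ and $t=\lceil\log_2(10T)\rceil$, and let $\mathcal U$ be the span of $t$ uniform vectors.

The sum of $\nu$ observations and a uniform element of $\mathcal U$ has density
$$1+\sum_{a\in\mathcal U^\perp\setminus\{0\}}\widehat P(a)^\nu\chi_a$$
with respect to the uniform law. A fixed heavy index $h$ lies in $\mathcal U^\perp$ with probability $2^{-t}$. Given this event, the other nonconstant coefficients have expected sum at most $e2^{-t}$. Thus $T$ such vectors have expected total variation distance less than $1/6$ from $T$ draws with density $1+\widehat P(h)^\nu\chi_h$.

Under the latter density, use as a label any observed coordinate that occurs in $h$. The other coordinates are uniform, and the label is a parity of them with error rate $(1-\widehat P(h)^\nu)/2$. Trying every label coordinate, the LPN solver finds $h$ with conditional probability at least $1/2$. After $O(pT)$ independent repetitions, all heavy indices have been found with probability at least $1-2^{-p-1}$. This proves the reduction.

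Finally, Blum et al. (2003) solve LPN with error rate at most $(1-\delta)/2$, in dimension at most $ij$, in time polynomial in $p$, $\delta^{-2^i}$ and $2^j$. Taking $i=\lfloor\frac12\log_2p\rfloor$, $j=\lceil p/i\rceil$ and $\delta=p^{-C}$ gives $T=2^{O(p/\log p)}$. ∎
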